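\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\stot}{\sigma_{tot,\alpha}}

\title{Shifting the Minimizer Simplifies the Analysis\\ of Personalized Private SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized private SGD trains a shared model with noisy updates, alongside local models that need no noise.
Bietti, Wei, Dud\'ik, Langford and Wu bounded its excess risk in terms of the gradient variance at a minimizer.
In this paper, we give a shorter proof of their theorem, with the same assumptions and step-size and with both constants halved.
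The proof places a parabola above each round's loss, then applies convexity at the minimizer shifted by the current step.
The resulting inequality telescopes as it stands.
No co-coercivity, expected smoothness or variance transfer lemma is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In federated learning, parameters that users share must be protected by noise, while parameters that stay on a device need not be.
To quantify what this gains, \citet{bietti} study the objective
\begin{equation}
\label{eq:opt}
f(w,\theta_{1:N}) := \frac1N\sum_{i=1}^N \E_{\xi\sim P_i}[f_i(w,\theta_i,\xi)],
\end{equation}
in which $N$ users share $w$, and user $i$ has its own parameter $\theta_i$ and data distribution $P_i$.
Their main result (Theorem~4.5 there) splits the excess risk of a noisy stochastic gradient method into a statistical cost and a privacy cost.

The difficulty in this theorem is that the variance is measured only at a minimizer, whereas the algorithm takes gradients at its iterates.
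The proofs we know for such bounds use co-coercivity to relate the two gradients. This leads us to ask:

\medskip
\noindent{\bf Can the bound be proved without comparing gradients at different points?}
\medskip

It can. Suppose that a convex loss $F$ lies below a parabola centered at some point $x^*$,
\begin{equation}
\label{eq:intro_parabola}
F(x^*+v)\le b+\frac{\|v\|^2}{2\eta}\qquad\text{for all } v.
\end{equation}
Take a gradient step $x^+=x-v$, with $v=\eta\nabla F(x)$. Convexity between $x$ and the \emph{shifted} point $x^*+v$ gives
\begin{equation}
\label{eq:intro_step}
F(x)\le F(x^*+v)+\frac{\langle v,x^+-x^*\rangle}{\eta}
\le b+\frac{\|x-x^*\|^2-\|x^+-x^*\|^2}{2\eta}.
\end{equation}
Here $x^*$ need not minimize $F$, and the parabola need not touch the graph.
So $F$ can be a sampled loss and $x^*$ a minimizer of the risk.
For smooth $F$ and small $\eta$, completing a square gives~\eqref{eq:intro_parabola} with $b=F(x^*)+\eta\|\nabla F(x^*)\|^2$.
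The variance at the minimizer thus enters as the height of the parabola, and the theorem follows by summing~\eqref{eq:intro_step}.

\section{Related Work}

\paragraph{SGD with variance at the minimizer.}
Guarantees of this type were developed by \citet{bach}, \citet{needell} and \citet{gower}; see \citet{handbook} for an exposition.
The proof of \citet{bietti} is a preconditioned version of this analysis.
\citet[Theorem~4.1]{cortild} obtain sharper constants for SGD from co-coercivity and a time-dependent Lyapunov function, so we claim no new rate.

The shortest earlier route we know is that of \citet[Section~2.2]{gao}, who bound online regret by the gradient norms at the comparator.
They combine co-coercivity, a regret bound for linearized losses, and a lemma converting between gradient norms.
Their statements concern adaptive methods, but the same reasoning yields our inequality~\eqref{eq:step} for a constant step-size.
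Our contribution is its derivation.
Passing from regret to risk is the standard online-to-batch conversion \citep{cesa}.

\paragraph{Upper growth bounds.}
Applying convexity at a minimizer displaced along the current gradient is a classical device for deterministic normalized subgradient methods; see \citet[Section~3.2]{nesterov} and \citet[Theorem~2]{grimmer}.
Closest to our argument, \citet[Theorem~2.1]{goujaud} prove the conclusion of~\eqref{eq:intro_step} for a fixed convex function lying below a parabola with vertex at its minimum, that is, with $b=\min F$.
We observe that raising the vertex lets this noiseless inequality handle both sampling noise and privacy noise.

\section{Preliminaries}

This section fixes notation and recalls the noise level used for privacy.

\subsection{Problem setting}

We write $z=(w,\theta_{1:N})\in\R^{d_w}\times(\R^{d_\theta})^N$, and let $f_i(w,\theta_i):=\E_{\xi\sim P_i}[f_i(w,\theta_i,\xi)]$ be the (finite) risk of user $i$.
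Norms without a subscript are Euclidean.
For a personalization parameter $\alpha\in[0,\infty)$, set
\[
\|z\|_\alpha^2:=\frac1\alpha\|w\|^2+\|\theta_{1:N}\|^2 .
\]
When $\alpha=0$, the first term is read as $0$ if $w=0$ and as $+\infty$ otherwise.

\subsection{Privacy noise}

Given privacy parameters $(\epsilon,\delta)$, a number of rounds $n$ and a clipping threshold $C$, \citet{bietti} add Gaussian noise of standard deviation
\begin{equation}
\label{eq:noise}
\sigma_\zeta=c\,\frac{C\sqrt{n\log(1/\delta)}}{N\epsilon},
\end{equation}
with $c$ an absolute constant.
The accompanying guarantee of joint differential privacy is a separate statement (their Theorem~4.1), which we neither use nor reprove.
Our analysis applies to every $\sigma_\zeta\ge0$.

\section{Main Algorithm and Analysis}

Algorithm~\ref{alg:sgd} is the PPSGD method of \citet{bietti}. All samples $\xi_{i,t}$ and noise vectors $\zeta_t$ are drawn independently.

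\begin{algorithm}[ht]
\caption{PPSGD \citep{bietti}}
\label{alg:sgd}
\begin{algorithmic}[1]
\STATE Given $\eta,\alpha,\sigma_\zeta,C$, start from $z_0=0$.
\FOR{$t=1,\dots,n$}
\STATE Each user $i$ draws $\xi_{i,t}\sim P_i$ and computes $(g^t_{w,i},g^t_{\theta,i})=\nabla f_i(w_{t-1},\theta_{i,t-1},\xi_{i,t})$.
\STATE It sets $\theta_{i,t}=\theta_{i,t-1}-\frac\eta N g^t_{\theta,i}$ and reports $\tilde g^t_{w,i}=g^t_{w,i}/\max(1,\|g^t_{w,i}\|/C)$.
\STATE The server draws $\zeta_t\sim\mathcal N(0,\sigma_\zeta^2I_{d_w})$ and sets $w_t=w_{t-1}-\alpha\eta\big(\frac1N\sum_i\tilde g^t_{w,i}+\zeta_t\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Generalization analysis.}
We keep the three hypotheses of the original theorem.

\begin{assumption}[Minimizers]
\label{ass:min}
Some minimizer $z^*=(w^*,\theta^*_{1:N})$ of $f$ has $\|z^*\|_\alpha<\infty$.
\end{assumption}

\begin{assumption}[Convexity and smoothness]
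\label{ass:smooth}
Almost surely under $P_i$, each loss $f_i(\cdot,\cdot,\xi)$ is convex on $\R^{d_w}\times\R^{d_\theta}$ with an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Bounded gradients]
\label{ass:grad}
Almost surely under $P_i$, each loss satisfies $\|\nabla_w f_i(\cdot,\cdot,\xi)\|\le G$ everywhere.
\end{assumption}

The last assumption serves only to make clipping inactive when $C=G$.

\paragraph{Gradient variances.}
As in the original, sampling noise is measured at $z^*$ by two quantities that are assumed finite:
\[
\bar\sigma_w^2:=\frac1N\sum_{i=1}^N\E\|\nabla_wf_i(w^*,\theta_i^*,\xi)-\nabla_wf_i(w^*,\theta_i^*)\|^2,
\qquad
\bar\sigma_\theta^2:=\frac1N\sum_{i=1}^N\E\|\nabla_\theta f_i(w^*,\theta_i^*,\xi)\|^2 .
\]
We can now state the theorem, which is proved in full in Appendix~\ref{app:proof}.

\begin{theorem}[Generalization]
\label{thm:main}
Let Assumptions~\ref{ass:min}--\ref{ass:grad} hold, and let $z^*$ be any minimizer of $f$ with finite $\alpha$-norm. Define
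\[
L_\alpha:=L\max\Big(\alpha,\frac1N\Big),\qquad
\stot^2:=\frac{\alpha\bar\sigma_w^2+\bar\sigma_\theta^2}{N}+\alpha d_w\sigma_\zeta^2 .
\]
Run Algorithm~\ref{alg:sgd} with $C=G$ and $\eta=\min\big\{\frac1{4L_\alpha},\frac{\|z^*\|_\alpha}{\sqrt n\,\stot}\big\}$, reading the second entry as $+\infty$ if $\stot=0$. Then $\bar z_n:=\frac1n\sum_{t=0}^{n-1}z_t$ satisfies
\begin{equation}
\label{eq:main}
\E[f(\bar z_n)-f(z^*)]\le\frac{2L_\alpha\|z^*\|_\alpha^2}{n}+\frac32\,\frac{\stot\|z^*\|_\alpha}{\sqrt n}.
\end{equation}
For the noise level~\eqref{eq:noise}, this gives, up to an absolute constant,
\begin{equation}
\label{eq:private}
\E[f(\bar z_n)-f(z^*)]\lesssim
\frac{L_\alpha\|z^*\|_\alpha^2}{n}
+\|z^*\|_\alpha\sqrt{\frac{\alpha\bar\sigma_w^2+\bar\sigma_\theta^2}{Nn}}
+\|z^*\|_\alpha\sqrt{\frac{\alpha d_wG^2\log(1/\delta)}{N^2\epsilon^2}}.
\end{equation}
\end{theorem}

The original statement has $4$ and $3$ where~\eqref{eq:main} has $2$ and $3/2$. Purely local learning, $\alpha=0$, is covered by the same proof.

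\paragraph{Comparison to earlier proofs.}
Let $g$ and $h$ be the gradients of a round's loss at the iterate and at the minimizer.
Earlier proofs compare the iterate with the minimizer itself. This leaves a term proportional to $\|g\|^2$, which \citet{bietti} remove in four steps:
\begin{enumerate}
\item[(a)] invoke co-coercivity to control gradient differences;
\item[(b)] carry that estimate from individual users to the preconditioned dual norm;
\item[(c)] bound $\|g\|^2$ in terms of $\|g-h\|^2$ and $\|h\|^2$;
\item[(d)] absorb the resulting multiple of the excess risk.
\end{enumerate}
After a change of variables, the route of \citet{gao} avoids (b) and (d), but it still needs (a) and (c).
In~\eqref{eq:intro_step} there is no leftover term to remove, and $g-h$ never appears.

Co-coercivity is itself proved by comparing a tangent plane with a parabola at an auxiliary point, namely $x^*+(g-h)/L$ \citep[Theorem~2.1.5]{nesterov}, so all of these proofs rest on the same elementary facts.
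The saving comes from centering the parabola first and making the comparison at $x^*+\eta g$, where it produces the telescoping inequality directly.
The whole one-step analysis is then about as long as a proof of (a) alone.

\paragraph{The role of smoothness.}
The one-step argument also applies where co-coercivity is false.
Suppose only that $F$ is convex and that $F(x^*+v)\le F(x^*)+M\|v\|+\frac L2\|v\|^2$ for all $v$.
For $\eta\le1/(2L)$, the inequality $M\|v\|\le\eta M^2+\|v\|^2/(4\eta)$ gives~\eqref{eq:intro_parabola} with $b=F(x^*)+\eta M^2$.
Then~\eqref{eq:intro_step} holds for any subgradient step.
This includes $F(x)=|x|$, whose subgradients are not co-coercive with any constant.

\section{Discussion and Conclusion}

We have derived the generalization bound for PPSGD from a quadratic upper bound at the minimizer and one use of convexity per round.
The one-step inequality holds for each realization of the data and noise, and probability enters only in the final averaging.
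It does rely on an almost sure bound on the curvature of each round's loss.
For the client-sampling extension in Section~5 of \citet{bietti}, which we do not treat, the curvature depends on how many users are drawn, and an argument in expectation can allow larger step-sizes.

\appendix

\section{Proof of Theorem~\ref{thm:main} (Generalization for PPSGD)}
\label{app:proof}

\begin{proof}
Write $R=\|z^*\|_\alpha$ and $\sigma=\stot$.
If $\eta=0$, then $z_t=0=z^*$ for all $t$ and the claim is trivial. So assume $\eta>0$.

\medskip
\noindent\emph{The algorithm as gradient descent.}
For $x=(u,\theta_{1:N})$, define the convex function
\[
F_t(x):=\frac1N\sum_{i=1}^N f_i(\sqrt\alpha\,u,\theta_i,\xi_{i,t})+\sqrt\alpha\,\langle\zeta_t,u\rangle ,
\]
and let $x_0=0$ and $x_t=x_{t-1}-\eta\nabla F_t(x_{t-1})$.
Clipping is inactive, so by the chain rule the substitution $w=\sqrt\alpha\,u$ maps $x_t$ to $z_t$.
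It also maps $x^*:=(w^*/\sqrt\alpha,\theta^*_{1:N})$ to $z^*$, and $\|x^*\|=R$.
(If $\alpha=0$, the first block of $x^*$ is taken to be $0$.)

\medskip
\noindent\emph{A parabola above each loss.}
Let $h_t:=\nabla F_t(x^*)$.
A function with $L$-Lipschitz gradient has first-order Taylor remainder at most $L/2$ times the squared increment.
For $v=(v_0,v_1,\dots,v_N)$, user $i$ sees the increment $(\sqrt\alpha\,v_0,v_i)$, and
$\frac LN\sum_{i=1}^N(\alpha\|v_0\|^2+\|v_i\|^2)\le L_\alpha\|v\|^2$. Hence, for all $v$,
\begin{equation}
\label{eq:parabola}
F_t(x^*+v)-F_t(x^*)\le\langle h_t,v\rangle+\frac{L_\alpha}2\|v\|^2
\le\eta\|h_t\|^2+\frac{\|v\|^2}{2\eta},
\end{equation}
where we used $\langle h_t,v\rangle\le\eta\|h_t\|^2+\frac{\|v\|^2}{4\eta}$ and $\frac{L_\alpha}{2}\le\frac1{4\eta}$.

\medskip
\noindent\emph{Shifting the minimizer.}
Choose $v=x_{t-1}-x_t$, so that $\nabla F_t(x_{t-1})=v/\eta$ and $x_{t-1}-(x^*+v)=x_t-x^*$.
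By convexity and then~\eqref{eq:parabola},
\begin{align}
F_t(x_{t-1})-F_t(x^*)
&\le F_t(x^*+v)-F_t(x^*)+\frac{\langle v,x_t-x^*\rangle}{\eta}\nonumber\\
&\le\eta\|h_t\|^2+\frac{\|v\|^2+2\langle v,x_t-x^*\rangle}{2\eta}\nonumber\\
&=\eta\|h_t\|^2+\frac{\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2}{2\eta}.\label{eq:step}
\end{align}

\medskip
\noindent\emph{Averaging.}
Since $F_t$ is independent of $x_{t-1}$, the left side of~\eqref{eq:step} has mean $\E[f(z_{t-1})-f(z^*)]$.\footnote{All expectations exist. The map $\nabla F_t$ has a deterministic Lipschitz constant and $h_t$ is square integrable, so each $x_t$ is square integrable by induction. The bounds $0\le F_t(x^*+v)-F_t(x^*)-\langle h_t,v\rangle\le\frac{L_\alpha}2\|v\|^2$ then make $F_t(x_{t-1})$ integrable. Taking expectations in the corresponding bounds for $f_i(\cdot,\cdot,\xi)$ shows that $\nabla f_i(w^*,\theta_i^*)=\E\nabla f_i(w^*,\theta_i^*,\xi)$.}
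The first block of $h_t$ is
\[
\sqrt\alpha\,\Big(\frac1N\sum_{i=1}^N\nabla_wf_i(w^*,\theta_i^*,\xi_{i,t})+\zeta_t\Big).
\]
This is a sum of independent terms with total mean $\sqrt\alpha\,\nabla_wf(z^*)=0$, so its second moment is $\alpha(\bar\sigma_w^2/N+d_w\sigma_\zeta^2)$.
The other blocks are $\frac1N\nabla_\theta f_i(w^*,\theta_i^*,\xi_{i,t})$, and together they contribute $\bar\sigma_\theta^2/N$.
Thus $\E\|h_t\|^2=\sigma^2$.
Averaging~\eqref{eq:step} over $t=1,\dots,n$ and using Jensen's inequality,
\[
\E[f(\bar z_n)-f(z^*)]\le\frac{R^2}{2\eta n}+\eta\sigma^2 .
\]
The choice of $\eta$ gives $R^2/\eta\le4L_\alpha R^2+\sqrt n\,\sigma R$ and $\eta\sigma^2\le\sigma R/\sqrt n$, which proves~\eqref{eq:main}.
Substituting~\eqref{eq:noise} with $C=G$ and using $\sqrt{a+b}\le\sqrt a+\sqrt b$ proves~\eqref{eq:private}.
\end{proof}

\end{document}
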